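# Bayesian causal discovery on average: Three rates of posterior concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear structural equations with equal-variance Gaussian noise and fixed edge weights, the posterior probability of the true directed acyclic graph (DAG) is known to approach 1 exponentially fast when that DAG is maximal, and no faster than $1/\sqrt n$ otherwise. We ask what happens when the weights are drawn from their Gaussian prior. The expected posterior error then decays at exactly one of three rates: $n^{-1/4}$, $(\log n)/\sqrt n$ or $\sqrt{(\log n)/n}$. The rate is determined by comparing the parent sets at the two ends of each edge, and we find all the leading constants. Maximal DAGs become the slowest to be learned. The same three rates govern the minimum probability of error for every nonconstant function of the graph, and the rate is $n^{-1/4}$ precisely when that function is not determined by the Markov equivalence class. We also find the exact asymptotic false negative rate of the optimal edge detector.

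## I. Introduction

In a linear Gaussian causal model with unrestricted noise variances, observational data determine the underlying DAG at best up to Markov equivalence. When the variances are equal, the DAG itself is identifiable [1]. Lungu, Shaska, Kontoyiannis and Mitra [2] studied how quickly a Bayesian learns it, using a uniform prior on DAGs and Gaussian priors on edge weights. For fixed true weights, they showed that the posterior error is exponentially small when the true DAG is maximal, and at least of order $1/\sqrt n$ otherwise. The slower rate is the cost of ruling out spurious edges. Related fixed-weight rates for unequal variances appear in [3].

These results do not give the probability that a Bayesian procedure is wrong under its own prior, because the convergence is not uniform in the weights. In this work we determine that probability asymptotically, for any fixed number of variables. We prove the following.

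**(i)** For every DAG, the posterior error averaged over weights and data is asymptotic to an explicit constant times $n^{-1/4}$, $(\log n)/\sqrt n$ or $\sqrt{(\log n)/n}$. A graphical criterion decides which rate applies. Maximal DAGs have the slowest rate and the largest constant.

**(ii)** The same trichotomy holds for the minimum probability of error in estimating any nonconstant function of the DAG. With at least three variables, the three rates are attained by the DAG itself, its Markov equivalence class and its skeleton, respectively.

**(iii)** At a fixed false positive rate, the optimal edge detector of [2], [4] has false negative rate asymptotic to an explicit constant times $1/\sqrt n$. Upper and lower bounds in terms of Rényi divergences were given in [4].

The slowest rate is easy to anticipate for two variables. An edge of weight $w$ is at Kullback-Leibler divergence $w^2/2$ from the empty model, but only $w^4/[2(1+w^2)]$ from the reversed model. It therefore cannot be oriented when $|w|\ll n^{-1/4}$. The main work is to show that, in an arbitrary DAG, the three rates account for all the ways in which models can nearly coincide.

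Several of the underlying phenomena have precedents. Evans [5] showed that tangent models typically need effects of size at least $n^{-1/4}$ to be distinguished. For the present model, Daskalakis, Kandiros and Yao [6], sharpening [7], showed that the worst-case sample size involves the inverse fourth power of the smallest weight. The rate $\sqrt{(\log n)/n}$ for the Bayes risk of testing nested hypotheses goes back to Rubin and Sethuraman [8]; see also [9]. Measuring the difficulty of causal discovery by the volume of nearly degenerate weights, and the logarithmic factors that singularities produce, are ideas from [10], [11], which treat partial correlation tests. To our knowledge, the order of the Bayes error for general DAGs in the present model has not been determined before.

## II. The setting

### A. The Bayesian linear causal model

Fix $d\ge2$, and let $\mathcal G$ be the set of DAGs on $\{1,\dots,d\}$. We identify a DAG $S$ with its edge set and write $\mathrm{pa}_S(j)$ for the parents of $j$. The observations $\mathbf X^n=(X_1,\dots,X_n)$ are independent samples from
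$$X=AX+\epsilon,\qquad \epsilon\sim N(0,I),$$
where $A_{ji}$ is the weight of the edge $i\to j$. Any known common noise variance reduces to this case by rescaling $X$.

Let $\mathcal A_S$ be the linear space of matrices whose weights vanish outside $S$. As in [2], $S$ is uniform on $\mathcal G$ and, given $S$, its weights are independent $N(0,\tau^2)$ variables. Their law on $\mathcal A_S$ is denoted $\nu_S$. The precision and covariance matrices of $X$ are
$$K(A)=(I-A)^{\mathsf T}(I-A),\qquad \Sigma(A)=K(A)^{-1}.$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\phi_v$ is the $N(0,v)$ density, and $r_n=\sqrt{(\log n)/n}$. Constants $C$ may depend on $d$ and $\tau$.

### B. The posterior

Let $\mathbf x_j\in\mathbb R^n$ contain the observations of variable $j$. For a set $P$ of nodes, let $\mathbf x_P$ be the matrix with columns $\mathbf x_k$, $k\in P$, and put $\Gamma_P=I+\tau^2\mathbf x_P\mathbf x_P^{\mathsf T}$. The marginal density of the data given $S$ is a product of Gaussian densities,
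$$m_S=\prod_{j=1}^d N\big(\mathbf x_j;0,\Gamma_{\mathrm{pa}_S(j)}\big),\tag{1}$$
and $\pi(S|\mathbf X^n)=m_S/\sum_Tm_T$. We have $\det\Gamma_P=\det(I+\tau^2\mathbf x_P^{\mathsf T}\mathbf x_P)$ and
$$\Gamma_P^{-1}=I-\mathbf x_P(\mathbf x_P^{\mathsf T}\mathbf x_P+\tau^{-2}I)^{-1}\mathbf x_P^{\mathsf T}.\tag{2}$$

Suppose the sample of size $n$ is generated by $A_n$, where $A_n\to A$. Then the sample covariance $\hat\Sigma=n^{-1}\sum_tX_tX_t^{\mathsf T}$ converges in probability to $\Sigma=\Sigma(A)$. The identities above give, for every $S$, the usual BIC-type expansion
$$
\begin{aligned}
-2\log m_S={}&nd\log(2\pi)+|S|\log(n\tau^2)+\mathrm{RSS}(S)\\
&+\sum_j\Big[\log\det\Sigma_{P_jP_j}+\tau^{-2}\|\beta_j\|^2\Big]+o_P(1).
\end{aligned}\tag{3}
$$
Here $P_j=\mathrm{pa}_S(j)$, $\beta_j=\Sigma_{P_jP_j}^{-1}\Sigma_{P_jj}$, and $\mathrm{RSS}(S)$ is the total residual sum of squares when each $\mathbf x_j$ is regressed on $\mathbf x_{P_j}$.

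We study two quantities. With $H(x,y)=xy/(x+y)$ and $H(0,0)=0$, the *average posterior error* of $S$ is
$$e_n(S):=\mathbb E\big[1-\pi(S|\mathbf X^n)\,\big|\,S\big]=\int H\Big(m_S,\sum_{T\ne S}m_T\Big).$$
For a function $F$ on $\mathcal G$, the *Bayes error* $p_n(F)$ is the minimum of $\mathbb P(\hat F(\mathbf X^n)\neq F(S))$ over all estimators $\hat F$. Writing $m=(m_S)_{S\in\mathcal G}$,
$$p_n(F)=\frac1{|\mathcal G|}\int \mathrm{err}_F(m),\qquad \mathrm{err}_F(m):=\min_c\sum_{S:F(S)\ne c}m_S.$$

### C. Neighboring models

Two DAGs $S,T$ are *neighbors* if they differ on exactly one unordered pair of nodes $\{i,j\}$. Let $R=S\cap T$. The neighbors are *nested* if one of them equals $R$. Otherwise they form a *reversal*, whose *defect* we define as
$$\delta=|\mathrm{pa}_R(i)\,\triangle\,\mathrm{pa}_R(j)|.$$

An edge $i\to j$ of $S$ is *covered* if $\mathrm{pa}_S(j)=\mathrm{pa}_S(i)\cup\{i\}$. A covered edge can always be reversed without creating a cycle, and these are exactly the reversals of defect zero. Chickering [12] proved that a reversal preserves the Markov equivalence class if and only if the edge is covered, and that any two Markov equivalent DAGs are joined by a sequence of such reversals.

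## III. Posterior concentration: Two models

We first determine how much two models overlap. Let $f$ be either $H$ or $\min$, and put
$$J_f(S,T)=\int f(m_S,m_T).$$
Define
$$h_f(u)=\int_{\mathbb R} f\big(\phi_1(z),\phi_1(z-u)\big)\,dz,\qquad a_f=\int_{\mathbb R}h_f(t^2)\,dt,\qquad b_f=\int_{\mathbb R}h_f(u)\,du.$$
For a standard normal $Z$ we have $h_{\min}(u)=\mathbb P(2|Z|\ge|u|)$, so
$$a_{\min}=2^{7/4}\,\Gamma(3/4)/\sqrt\pi,\qquad b_{\min}=4\sqrt{2/\pi}.$$
Since $\frac12\min\le H\le\min$, the constants $a_H,b_H$ are also finite and positive. For $k\notin P$, let
$$\rho_R(k|P)=\int \mathrm{Var}_A\big(X(k)\,|\,X(P)\big)^{-1/2}\,\nu_R(dA).$$
This is finite because
$$\mathrm{Var}_A\big(X(k)\,|\,X(P)\big)^{-1}\le K(A)_{kk}\le1+\|A\|^2.\tag{4}$$

With $R=S\cap T$, define the symmetric quantity $\omega_f(S,T)$ by the following table.

| The pair $S,T$ | $\omega_f(S,T)$ |
|---|---|
| Reversal of defect 0 | $\dfrac{a_f}{\sqrt{2\pi}\,\tau}\;n^{-1/4}$ |
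| Reversal of defect 1, with parent sets $P$ and $P\cup\{k\}$ in $R$ | $\dfrac{b_f\,\rho_R(k\mid P)}{4\pi\tau^2}\;\dfrac{\log n}{\sqrt n}$ |
| Nested, differing in the edge $i\to j$ | $\sqrt{\dfrac2\pi}\;\dfrac{\rho_R(i\mid \mathrm{pa}_R(j))}{\tau}\;r_n$ |
| Any other pair | $0$ |

The next three propositions are proved in the Appendix.

**Proposition 1.** *If $S_1$ and $S_2$ are each obtained by adding one edge to $R$, then $J_f(R,S_1)\sim\omega_f(R,S_1)$ and*
$$\int f(m_R,m_{S_1}+m_{S_2})\sim\omega_f(R,S_1)+\omega_f(R,S_2).$$

**Proposition 2.** *Let $S,T$ be a reversal of defect $\delta$. If $\delta\le1$, then $J_f(S,T)\sim\omega_f(S,T)$. If $\delta\ge2$, then $J_f(S,T)=O(n^{-1/2})$.*

**Proposition 3.** *If $S\ne T$ are not neighbors, then $J_f(S,T)=O(n^{-1/2})$.*

## IV. Posterior concentration: General case

**Theorem 1 (Average posterior concentration).** *For every $S\in\mathcal G$, as $n\to\infty$,*
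$$e_n(S)\sim\sum_{T\ne S}\omega_H(S,T).$$
*In particular:*

*(a) If $S$ has $c(S)\ge1$ covered edges, then $e_n(S)\sim \dfrac{a_H\,c(S)}{\sqrt{2\pi}\,\tau}\,n^{-1/4}$.*

*(b) If $S$ has no covered edge but admits a reversal of defect one, then $e_n(S)$ is asymptotic to a positive constant times $(\log n)/\sqrt n$.*

*(c) Otherwise, $e_n(S)$ is asymptotic to a positive constant times $\sqrt{(\log n)/n}$.*

Two covered edges $i\to j$ and $i'\to j$ would make $i$ and $i'$ parents of each other. Hence $c(S)\le d-1$. A maximal DAG is complete, and its $d-1$ edges between consecutive nodes are all covered. So the DAGs that are learned fastest for fixed weights are learned most slowly on average. Case (b) includes the collider $1\to3\leftarrow2$. Case (c) includes the empty DAG, and three sources with one common child.

**Theorem 2 (Bayes error).** *For every nonconstant function $F$ on $\mathcal G$, as $n\to\infty$,*
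$$p_n(F)\sim\frac1{|\mathcal G|}\sum_{\{S,T\}:\,F(S)\ne F(T)}\omega_{\min}(S,T),$$
*where the sum is over unordered pairs.*

Both proofs reduce the problem to one pair of nodes at a time. A *cell* consists of a DAG $R$ in which two given nodes are nonadjacent, together with the one or two DAGs obtained by joining those nodes. Two neighbors lie in a unique common cell, and distinct cells share at most one DAG.

**Lemma 1.** *If $\Phi:[0,\infty)^{\mathcal G}\to\mathbb R$ is Lipschitz and vanishes at every vector supported on a single cell, then $\int|\Phi(m)|=O(n^{-1/2})$.*

*Proof.* At each data point, let $\eta$ be the sum of $\min(m_S,m_T)$ over all pairs $S\neq T$ that are not neighbors. Any two DAGs in $\{S:m_S>\eta\}$ are neighbors. This set therefore lies in one cell, because DAGs that differ from a given one on different pairs of nodes are not neighbors of each other. Setting the remaining coordinates of $m$ to zero shows that $|\Phi(m)|\le C\eta$. By Proposition 3, $\int\eta=O(n^{-1/2})$. ∎

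*Proof of Theorem 1.* The function $H$ is Lipschitz. For vectors supported on one cell,
$$H\Big(m_S,\sum_{T\ne S}m_T\Big)=\sum_{\text{cells }\ell\ni S}H\Big(m_S,\sum_{T\in\ell\setminus\{S\}}m_T\Big).$$
By Lemma 1, $e_n(S)$ equals the integral of the right-hand side up to $O(n^{-1/2})$.

We claim that each cell $\ell\ni S$ contributes $(1+o(1))\sum_{T\in\ell\setminus\{S\}}\omega_H(S,T)$. If $\ell$ has two elements, or if $S$ is its smallest element, this is Proposition 1. Otherwise $\ell=\{R,S,T\}$, where $S,T$ is a reversal. Then $H(m_S,m_R+m_T)$ lies between the maximum and the sum of $H(m_S,m_R)$ and $H(m_S,m_T)$. By Propositions 1 and 2, one of the two corresponding integrals is negligible compared with the other, and the claim follows.

Every DAG has a nested neighbor, so the total is at least of order $r_n$ and absorbs the $O(n^{-1/2})$ term. ∎

*Proof of Theorem 2.* Let $m^\ell$ be $m$ with its coordinates outside $\ell$ set to zero. The function $\mathrm{err}_F$ is Lipschitz and vanishes at vectors with only one nonzero coordinate. Lemma 1 therefore gives
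$$|\mathcal G|\,p_n(F)=\sum_{\text{cells }\ell}\int\mathrm{err}_F(m^\ell)+O(n^{-1/2}).$$

If $\ell=\{R,S\}$, or if $\ell=\{R,S,T\}$ with $F(S)=F(T)$, the integrand is zero when $F(R)=F(S)$. When $F(R)\ne F(S)$, it is $\min(m_R,m_S)$ or $\min(m_R,m_S+m_T)$, respectively, and Proposition 1 applies.

Now let $\ell=\{R,S,T\}$ with $F(S)\ne F(T)$, and put
$$u=\min(m_S,m_T),\qquad y=\sum_{U\in\{S,T\}:\,F(U)\ne F(R)}\min(m_R,m_U).$$
Every guess is wrong for at least one of $S,T$, so $\mathrm{err}_F(m^\ell)\ge u$. Guessing the value of $F$ at the largest coordinate gives $\mathrm{err}_F(m^\ell)\le u+y$. If the defect is at most one, then $\int y=o(\int u)$, and the cell contributes $(1+o(1))\,\omega_{\min}(S,T)$.

If the defect is at least two, note that $\mathrm{err}_F(m^\ell)$ and $y$ are Lipschitz and agree when $u=0$. They therefore differ by at most $Cu$, whose integral is $O(n^{-1/2})$. Proposition 1 evaluates $\int y$.

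In every case the cell contributes its share of the stated sum, up to a factor $1+o(1)$. Finally, any two DAGs are joined by edge deletions and additions, so $F$ separates some nested pair. The sum is thus at least of order $r_n$. ∎

**Corollary 1.** *The Bayes error $p_n(F)$ is of order $n^{-1/4}$ if and only if $F$ is not a function of the Markov equivalence class. If $\kappa_d$ is the mean number of covered edges of a uniform DAG, then*
$$p_n(\mathrm{DAG})\sim\frac{2^{1/4}\,\Gamma(3/4)}{\pi}\,\frac{\kappa_d}{\tau}\;n^{-1/4}.\tag{5}$$
*For $d\ge3$, the Bayes error for the equivalence class is of order $(\log n)/\sqrt n$. For the skeleton it is of order $\sqrt{(\log n)/n}$.*

*Proof.* The first statement follows from Theorem 2 and Chickering's characterization. There are $\kappa_d|\mathcal G|/2$ reversals of defect zero, which gives (5). Reversals of defect one exist when $d\ge3$, and they change the equivalence class. No reversal changes the skeleton. ∎

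The probability that the true DAG is $S$ while the posterior mode is $T\ne S$ is at most $J_{\min}(S,T)/|\mathcal G|$. Hence, given that the mode is wrong, with probability tending to one its only mistake is to reverse a single covered edge. Overfitting accounts for a vanishing fraction of its errors.

Both $H$ and $\mathrm{err}_F$ are monotone and homogeneous. The orders in Theorems 1 and 2 therefore persist under any positive prior on $\mathcal G$, and under any weight densities lying between constant multiples of two centered isotropic Gaussian densities.

## V. Edge detection

A possibly randomized *detector* declares each pair of nodes adjacent or nonadjacent. Let $N_0$ and $N_1$ count the pairs $(S,\{i,j\})$ in which $i,j$ are nonadjacent and adjacent in $S$, respectively. As in [2], [4], the false positive rate is the expected number of wrongly declared edges divided by the expected number of absent edges. The false negative rate is defined analogously. Let $\varepsilon_n^-(\alpha)$ be the smallest false negative rate achievable with false positive rate at most $\alpha$.

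The limit is expressed through a random variable $\Lambda$. Choose $(R,\{i,j\})$ uniformly among the $N_0$ nonadjacent pairs, and draw $A\sim\nu_R$. Call an orientation of $\{i,j\}$ *admissible* if adding it to $R$ creates no cycle. For an admissible orientation $i\to j$, put $v_{ij}=\mathrm{Var}_A(X(i)\,|\,X(\mathrm{pa}_R(j)))$.

Given these choices, let $Z_{ij}$ be standard normal. If both orientations are admissible, let $(Z_{ij},Z_{ji})$ be jointly normal with correlation $(v_{ij}v_{ji})^{-1/2}$. Set
$$\Lambda=\frac1\tau\sum_{\text{admissible }i\to j}v_{ij}^{-1/2}\exp(Z_{ij}^2/2),$$
and let $Q$ be its quantile function.

**Theorem 3.** *For each $\alpha\in(0,1)$,*
$$\lim_{n\to\infty}\sqrt n\,\varepsilon^-_n(\alpha)=\frac{N_0}{N_1}\int_0^{1-\alpha}Q(u)\,du\in(0,\infty).$$

*Proof.* Generate the data from the matrix $A$ just drawn. Let $\Lambda_n$ be $\sqrt n$ times the posterior odds that $i,j$ are adjacent, and let $Q_n$ be its quantile function. Let $\hat\chi$ indicate that the detector declares them adjacent. The false positive rate is $\mathbb E\hat\chi$. By a change of measure, the false negative rate is $(N_0/N_1)\,n^{-1/2}\,\mathbb E[\Lambda_n(1-\hat\chi)]$. Thresholding $\Lambda_n$ is therefore optimal, as shown in [2], [4], and
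$$\sqrt n\,\varepsilon_n^-(\alpha)=\frac{N_0}{N_1}\int_0^{1-\alpha}Q_n(u)\,du.$$
It suffices to prove that $\Lambda_n\Rightarrow\Lambda$, since then $Q_n\to Q$ almost everywhere and boundedly on $(0,1-\alpha]$.

Condition on $R$, $\{i,j\}$ and $A$, whose weights are almost surely nonzero. If $U\not\supseteq R$, then $\mathrm{RSS}(U)/n$ converges to $d$ plus twice the minimum Kullback-Leibler divergence from $A$ to $\mathcal A_U$. This minimum is attained, and it is positive by identifiability (see also Lemma 2(b) below). By (3), $\sqrt n\,m_U/m_R\to0$ in probability. If $U\supseteq R$, then $\mathrm{RSS}(R)-\mathrm{RSS}(U)=O_P(1)$, so $m_U/m_R=O_P(n^{-(|U|-|R|)/2})$. Hence
$$\Lambda_n=\sum_{\text{admissible }i\to j}\sqrt n\,\frac{m_{R\cup\{i\to j\}}}{m_R}+o_P(1).$$

Let $\xi_{ij}$ be the residual of $X(i)$ given $X(\mathrm{pa}_R(j))$. By (3), each summand equals $\tau^{-1}v_{ij}^{-1/2}\exp(Z_{ij,n}^2/2)+o_P(1)$, where $Z_{ij,n}$ is $(nv_{ij})^{-1/2}$ times the sum of $\xi_{ij}\epsilon(j)$ over the sample. Since $\xi_{ij}$ is independent of $\epsilon(j)$, this has mean zero and variance one.

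If both orientations are admissible, neither node is an ancestor of the other. Then $\mathbb E[\xi_{ij}\epsilon(i)]=\mathbb E[\xi_{ji}\epsilon(j)]=1$, and the Gaussian fourth-moment formula gives $\mathbb E[\xi_{ij}\epsilon(j)\xi_{ji}\epsilon(i)]=1$. The central limit theorem completes the proof. ∎

## VI. Examples

### A. Two and three variables

For $d=2$, Theorem 3 gives $\varepsilon_n^-(\alpha)\sim\sqrt{2/\pi}\;z/(\tau\sqrt n)$, where $\mathbb P(|Z|>z)=\alpha$.

For $d=3$ there are 25 DAGs, with 15 reversals of defect zero, 6 reversals of defect one and 48 nested pairs. With $\tau=1$, Theorem 2 gives
$$
\begin{aligned}
p_n(\text{DAG})&\sim\frac65\,\frac{2^{1/4}\,\Gamma(3/4)}{\pi}\,n^{-1/4}\approx0.557\,n^{-1/4},\\
p_n(\text{equivalence class})&\sim\frac{6\sqrt2}{25\,\pi^{3/2}}\,\frac{\log n}{\sqrt n},\\
p_n(\text{skeleton})&\sim\frac6{25}\sqrt{\frac2\pi}\,\Big(6+\mathbb E\frac{2+Z^2}{\sqrt{1+Z^2}}\Big)\sqrt{\frac{\log n}n}.
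\end{aligned}
$$
The last two rates differ only by a factor $\sqrt{\log n}$, so the second formula becomes accurate only at extremely large $n$.

The experiments in [2] contrast a maximal three-node DAG with a single-edge DAG, which is learned far more slowly for the weights used there. By Theorem 1, the average posterior error of the maximal DAG is asymptotically twice that of the single-edge DAG.

### B. Many variables

The leading constant in (5) is bounded in $d$. Let $g_d$ count the DAGs on $d$ nodes and put $\gamma_d=g_d/(d!\,2^{\binom d2})$. It is known [13] that $\gamma_d\sim c\,p^{-d}$, with $c>0$ and $p\approx1.488$.

A DAG with a marked covered edge $i\to j$ is determined by the node $j$, the DAG induced on its $k$ proper ancestors (whose unique sink is $i$), the DAG on the other $d-k-1$ nodes, and the edges leading to those nodes from the first $k+1$. Thus
$$\kappa_d\le\frac1{g_d}\sum_{k=1}^{d-1}\frac{d!\;g_k\,g_{d-k-1}}{k!\,(d-k-1)!}\,2^{(k+1)(d-k-1)}=\sum_{k=1}^{d-1}2^{-k}\,\frac{\gamma_k\gamma_{d-k-1}}{\gamma_d}=O(1).$$
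We do not claim that the convergence in (5) is uniform in $d$.

## Appendix

### A. Separation of models

Write $x\lesssim_Ay$ if $x\le C(1+\|A\|)^Cy$. For $A\in\mathcal A_S$ and $A'\in\mathcal A_T$, put
$$\Delta=\min\{1,\|\Sigma(A)-\Sigma(A')\|\}.$$

**Lemma 2.**

*(a) If $\Delta<1$, then $\|A'\|\lesssim_A1$. If in addition $S\cup T$ is acyclic, then $\|A-A'\|\lesssim_A\Delta$.*

*(b) The weight $w$ of $A$ on any edge of $S\setminus T$ satisfies $w^2\lesssim_A\Delta$.*

*(c) If $|S\setminus T|=|T\setminus S|=1$ and $S,T$ is not a reversal, then $|w|\lesssim_A\Delta$.*

*(d) Let $S,T$ be a reversal on $\{i,j\}$, with $R=S\cap T$. Let $\theta\in\mathbb R^\delta$ list the weights of $A$ on the edges from $\mathrm{pa}_R(i)\triangle\mathrm{pa}_R(j)$ into $\{i,j\}$. Then $w^2+|w|\,\|\theta\|\lesssim_A\Delta$.*

*Proof.* Parts (b)–(d) are trivial when $\Delta=1$, so assume $\Delta<1$. By acyclicity, every principal submatrix of $I-A$ has determinant one. Hence $\Sigma(A)$ is a polynomial in the entries of $A$, and $K(A)=\mathrm{adj}\,\Sigma(A)$ is a polynomial in the entries of $\Sigma(A)$. More generally, if $U$ contains the parents of all its members, then
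$$K(A_{UU})=\mathrm{adj}\big(\Sigma(A)_{UU}\big).\tag{6}$$
The values of any fixed polynomial at $\Sigma(A)$ and $\Sigma(A')$ differ by $\lesssim_A\Delta$.

(a) The first claim follows from $\mathrm{tr}\,K(A')=d+\|A'\|^2$. Next, fix a topological order, and let $U$ be its initial segment ending at $j$. Row $j$ of $K(A_{UU})$ is $e_j-A_j$, where $e_j$ is a unit vector and $A_j$ is row $j$ of $A$, both restricted to $U$. By (6), a single polynomial map recovers every matrix compatible with this order from its covariance. This gives the second claim.

(b) Split a topological order of $T$ into an initial segment $U$ and a final segment $W$. Put $B=I-A_{WW}$ and $Y=A_{UW}B^{-1}$. Then
$$\det K(A)_{WW}=\det(B^{\mathsf T}B+A_{UW}^{\mathsf T}A_{UW})=\det(I+Y^{\mathsf T}Y)\ge1+\|Y\|^2.$$
Since $A'_{UW}=0$, we have $\det K(A')_{WW}=1$. Therefore $\|A_{UW}\|^2\lesssim_A\Delta$.

Let $\tilde A$ be $A$ with all edges that point backward in this order removed. Considering every split gives $\|A-\tilde A\|\lesssim_A\sqrt\Delta$, and so $\|\Sigma(\tilde A)-\Sigma(A')\|\lesssim_A\sqrt\Delta$. The polynomial map from (a) now yields $\|\tilde A-A'\|\lesssim_A\sqrt\Delta$. Thus $|w|\le\|A-A'\|\lesssim_A\sqrt\Delta$.

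(c) If $S\cup T$ is acyclic, use (a). Otherwise let $S\setminus T=\{i\to j\}$. A simple cycle in $S\cup T$ must use both edges of $S\triangle T$, so the edge of $T\setminus S$ does not start at $i$. Let $U$ consist of $i$ and its ancestors in $S\cup T$. It contains $j$.

No edge $i\to k$ with $k\in U$ belongs to $S\cap T$. Indeed, a shortest path from $k$ to $i$ in $S\cup T$ avoids $i\to j$, so it would close a cycle in $T$. Within $U$, then, $i$ has only the child $j$ in $S$, and no child in $T$. Comparing row $i$ of (6) for $A$ and $A'$ gives
$$\|A'_i-A_i-w(e_j-A_j)\|\lesssim_A\Delta.\tag{7}$$
Coordinate $j$ of this vector is $A'_{ij}-w$. Unless $S,T$ is a reversal, $A'_{ij}=0$, which proves (c).

(d) The derivation of (7) also applies to a reversal. Coordinate $j$ gives $|w-w'|\lesssim_A\Delta$, where $w'=A'_{ij}$. For $k\in\mathrm{pa}_R(j)\setminus\mathrm{pa}_R(i)$, coordinate $k$ gives $|wA_{jk}|\lesssim_A\Delta$.

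For $k\in\mathrm{pa}_R(i)\setminus\mathrm{pa}_R(j)$, coordinate $k$ gives $|A'_{ik}-A_{ik}|\lesssim_A\Delta$. Exchanging the roles of $S$ and $T$ and using (a), we also have $|w'A'_{ik}|\lesssim_A\Delta$. Hence $|wA_{ik}|\lesssim_A\Delta$. Together with (b), this proves (d). ∎

A minimum-distance test converts these estimates into bounds on overlaps. Note that
$$J_f(S,T)=\int\mathbb E_Af(1,m_T/m_S)\,\nu_S(dA).\tag{8}$$
For a function $g\ge0$ of the weights, let $V_n(g)$ be the mean of $(1+\sqrt n\,g)^{-2}$ under independent $N(0,2\tau^2)$ weights.

**Lemma 3.** *Let $g$ and $g'$ be continuous nonnegative functions on $\mathcal A_S$ and $\mathcal A_T$, with $g(A)\lesssim_A\Delta$ and $g'(A')\lesssim_{A'}\Delta$ for all $A,A'$. For $0\le L\le\sqrt n$, the set $B=\{g\ge L/\sqrt n\}$ contributes at most*
$$\frac{C}{1+L}\,\big[V_n(g)+V_n(g')\big]$$
*to the integral (8).*

*Proof.* Let $m_{S,B}\le m_S$ be the likelihood integrated against $\nu_S$ over $B$ only. The contribution of $B$ is at most $\int\min(m_{S,B},m_T)$. Let $E$ be the event that $\hat\Sigma$ is at least as close to $\Sigma(B)$ as to $\Sigma(\mathcal A_T)$. Then
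$$\int\min(m_{S,B},m_T)\le\int_B\mathbb P_A(E^c)\,\nu_S(dA)+\int\mathbb P_{A'}(E)\,\nu_T(dA').$$
Expressing $\hat\Sigma$ through the sample covariance of the noise shows that, for each fixed $k$,
$$\mathbb E_A\|\hat\Sigma-\Sigma(A)\|^k\lesssim_An^{-k/2}.\tag{9}$$

For $A\in B$, the event $E^c$ implies that $\Sigma(A)$ is within $2\|\hat\Sigma-\Sigma(A)\|$ of $\Sigma(\mathcal A_T)$. Hence it implies $g(A)\lesssim_A\|\hat\Sigma-\Sigma(A)\|$. By Markov's inequality,
$$\mathbb P_A(E^c)\lesssim_A(1+\sqrt n\,g)^{-3}\le(1+L)^{-1}(1+\sqrt n\,g)^{-2}.$$

For $A\in B$ and any $A'$, we also have $L/\sqrt n\lesssim_{A'}\Delta$. This is trivial if $\Delta=1$, and otherwise follows because $\|A\|\lesssim_{A'}1$ by Lemma 2(a). The same argument then gives
$$\mathbb P_{A'}(E)\lesssim_{A'}\big(1+\max\{L,\sqrt n\,g'\}\big)^{-3}\le(1+L)^{-1}(1+\sqrt n\,g')^{-2}.$$
Integrate both bounds. Doubling the prior variance absorbs the polynomial factors. ∎

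### B. Proof of Proposition 1

Let $S_1=R\cup\{i\to j\}$ and $P=\mathrm{pa}_R(j)$. Put
$$\lambda=\tau^2\mathbf x_i^{\mathsf T}\Gamma_P^{-1}\mathbf x_i,\qquad Z=\tau\lambda^{-1/2}\,\mathbf x_i^{\mathsf T}\Gamma_P^{-1}\mathbf x_j.$$
A rank-one update in (1) gives
$$B_1:=\frac{m_{S_1}}{m_R}=\frac1{\sqrt{1+\lambda}}\exp\Big\{\frac{\lambda Z^2}{2(1+\lambda)}\Big\}=\frac{\phi_{1+\lambda}(Z)}{\phi_1(Z)}.$$
Under $m_R$, given the columns preceding $j$ in a topological order of $S_1$, the column $\mathbf x_j$ is $N(0,\Gamma_P)$. So $Z$ is standard normal and independent of $\lambda$, and
$$J_f(R,S_1)=\mathbb E\,\psi(\lambda),\qquad\psi(\lambda):=\int f(\phi_1,\phi_{1+\lambda}).$$

Let $z_0=\sqrt{\log(1+\lambda)}$. Bounding the integrand by $\phi_{1+\lambda}$ on $[-z_0,z_0]$ and by $\phi_1$ elsewhere gives
$$\psi(\lambda)\le\frac{\sqrt{2/\pi}\,z_0+1}{\sqrt{1+\lambda}}.\tag{10}$$
For fixed $\eta\in(0,1)$ and $\lambda\to\infty$, the integrand is uniformly asymptotic to $(2\pi\lambda)^{-1/2}$ on $|z|\le(1-\eta)z_0$. Hence $\psi(\lambda)\sim\sqrt{2\log\lambda/(\pi\lambda)}$.

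Let $v=\mathrm{Var}_A(X(i)|X(P))$. By (2), $\lambda/n\to\tau^2v$ in probability. Also, $\lambda/\tau^2$ is at least the residual sum of squares of $\mathbf x_i$ on $\mathbf x_P$, which has law $v\chi^2_{n-|P|}$ given $A$. By (4), $\mathbb E[n/\lambda]$ is bounded for large $n$. From (10), $(\psi(\lambda)/r_n)^2\le C(1+n/\lambda)$, so $\psi(\lambda)/r_n$ is uniformly integrable. Its limit is $\sqrt{2/\pi}\,\tau^{-1}v^{-1/2}$, which proves the first claim.

For the second claim, let $B_2=m_{S_2}/m_R$. Under $m_R$,
$$\mathbb P(B_1>\eta)\le\mathbb P\big(e^{Z^2/2}>\eta\sqrt{1+\lambda}\big)\le\eta^{-1}\,\mathbb E(1+\lambda)^{-1/2}=O(n^{-1/2}),$$
and likewise for $B_2$. We always have $f(1,B_1+B_2)\le f(1,B_1)+f(1,B_2)\le2$. When $B_1,B_2\le\eta$, we also have
$$f(1,B_1+B_2)\ge\frac{f(1,B_1)+f(1,B_2)}{1+2\eta}.$$
Take expectations, divide by $r_n$, and let $n\to\infty$ and then $\eta\to0$. ∎

### C. Proof of Proposition 2

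Let $S=R\cup\{i\to j\}$ and $T=R\cup\{j\to i\}$. By Lemma 2(d), Lemma 3 applies with $g=w^2+|w|\|\theta\|$ and the corresponding function $g'$.

If $\delta=0$, then $V_n(g)=O(n^{-1/4})$. If $\delta\ge1$, integrating first over $w$ gives
$$V_n(g)\le C\,\mathbb E\min\{1,(\sqrt n\,\|\theta\|)^{-1}\}.$$
This is $O((\log n)/\sqrt n)$ for $\delta=1$ and $O(n^{-1/2})$ for $\delta\ge2$. The same bounds hold for $g'$. Taking $L=0$ settles the case $\delta\ge2$. For $\delta\le1$, we obtain that
$$\{g\ge L/\sqrt n\}\ \text{ contributes at most }\ \frac{C\,\omega_f(S,T)}{1+L}\ \text{ to (8).}\tag{11}$$

*The local limit.* Let $\delta\le1$. By symmetry, assume that $\mathrm{pa}_R(i)=P$ and that $\mathrm{pa}_R(j)$ is $P$ or $P\cup\{k\}$. Acyclicity of $S$ and $T$ implies that none of these parents is a descendant of $i$ or $j$ in $S$. In particular, when $\delta=1$, the variance $v=\mathrm{Var}_A(X(k)|X(P))$ does not depend on $w$ or $\theta$.

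Fix all other weights, and let $w,\theta\to0$ in such a way that
$$\sqrt n\,|w|\to\infty,\qquad\sqrt n\,w^2\to t^2,\qquad\sqrt n\,w\theta\to\mu.$$
When $\delta=0$, terms involving $\theta$ or $\mu$ are omitted. We claim that
$$\mathbb E_Af(1,m_T/m_S)\to h_f(u),\qquad u^2:=t^4+\mu^2v.\tag{12}$$

The limiting matrix belongs to both $\mathcal A_S$ and $\mathcal A_T$. Under it, $X(i)$ and $X(j)$ both have conditional variance one, given either $X(P)$ or $X(\mathrm{pa}_R(j))$. The sums in (3) therefore agree for $S$ and $T$, and
$$2\log(m_S/m_T)=D+o_P(1),\qquad D:=\mathrm{RSS}(T)-\mathrm{RSS}(S).$$

Let $x,y,z$ be the projections of $\mathbf x_i,\mathbf x_j,\mathbf x_k$ onto the orthogonal complement of the columns of $\mathbf x_P$. Then $y=wx+\theta z+e$. Given $\mathbf x_P$ and $\mathbf x_k$, the vectors $x$ and $e$ are independent standard Gaussians in that complement.

Let $x_0,y_0$ be the coordinates of $x,y$ along $z/\|z\|$, and let a tilde denote projection orthogonal to $z$. When $\delta=0$, take $x_0=y_0=0$ and ignore the tildes. With $p=\|\tilde x\|^2$, $q=\|y\|^2$ and $s=\langle\tilde x,\tilde y\rangle$, the regressions for nodes $i$ and $j$ give exactly
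$$D=\frac{s^2}p-\frac{(s+x_0y_0)^2}q=\frac{s^2(q-p)}{pq}-\frac{2sx_0y_0+x_0^2y_0^2}q.$$

Each of $p/n$, $q/n$ and $s/(nw)$ tends to one in probability. Since $y_0=\theta\|z\|+O_P(1)$, we also have $y_0^2/n\to0$ and $wy_0\to\mu\sqrt v$ in probability. Moreover,
$$q-p=y_0^2+\big(\|\tilde e\|^2-\|\tilde x\|^2\big)+w^2p+2w\langle\tilde x,\tilde e\rangle.$$
The bracketed term is independent of $x_0$, and it is asymptotically standard normal after division by $2\sqrt n$. Thus, for independent standard normals $Z_1,Z_2$,
$$D\Rightarrow t^4+\mu^2v+2t^2Z_1-2\mu\sqrt v\,Z_2.$$
So $\log(m_S/m_T)\Rightarrow N(u^2/2,u^2)$. Since $f(1,\cdot)$ is bounded and continuous, (12) follows.

*Defect zero.* On $\{w^2<L/\sqrt n\}$, substitute $w=tn^{-1/4}$. By (12) and bounded convergence, this region contributes
$$\frac{n^{-1/4}}{\sqrt{2\pi}\,\tau}\Big[\int_{t^2<L}h_f(t^2)\,dt+o(1)\Big]$$
to (8). Use (11) and let $L\to\infty$.

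*Defect one.* Consider the region $\{w^2+|w\theta|<L/\sqrt n\}$ for fixed $L$. Its parts with $|w|\le n^{-1/2}$ and with $|w|\ge n^{-1/4}$ both have prior probability $O(n^{-1/2})$. On the rest, substitute
$$w=\pm n^{-a},\quad \tfrac14<a<\tfrac12,\qquad\theta=\frac{\mu}{\sqrt n\,w},\qquad |dw\,d\theta|=\frac{\log n}{\sqrt n}\,da\,d\mu.$$
The region becomes $\{n^{1/2-2a}+|\mu|<L\}$. For each fixed $(a,\mu)$, (12) holds with $t=0$, and the prior density of $(w,\theta)$ tends to $1/(2\pi\tau^2)$. By bounded convergence, the contribution to (8) is
$$\frac{\log n}{\sqrt n}\cdot\frac{2\cdot\frac14}{2\pi\tau^2}\Big[\mathbb E\int_{-L}^Lh_f(\mu\sqrt v)\,d\mu+o(1)\Big],$$
where the expectation is over the other weights. As $L\to\infty$, it increases to $b_f\,\rho_R(k|P)$. Together with (11), this completes the proof. ∎

### D. Proof of Proposition 3

First suppose that $|S|=|T|$. If $|S\setminus T|=1$, then $S,T$ is not a reversal, and Lemma 2(c) allows $g=|w|$. If $|S\setminus T|\ge2$, Lemma 2(b) allows $g=w_1^2+w_2^2$, using two edges of $S\setminus T$. In both cases, direct integration gives $V_n(g)=O(n^{-1/2})$. Choose $g'$ in the same way and apply Lemma 3 with $L=0$.

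Now suppose that $k:=|S|-|T|\ge1$, and let $l=|T\setminus S|$. Since $S,T$ are not neighbors, $k+l/2\ge3/2$. Put $\zeta=n^{-2/5}$, and let $\tilde O$ hide powers of $\log n$. Restrict both priors to matrices of norm at most $\log n$, which discards mass $O(1/n)$. For the remaining matrices, (9) with tenth moments gives
$$\mathbb P_A\big(\|\hat\Sigma-\Sigma(A)\|>\zeta\big)=\tilde O(1/n).$$

Let $B$ be the set of remaining $A\in\mathcal A_S$ for which some remaining $A'\in\mathcal A_T$ satisfies $\|\Sigma(A)-\Sigma(A')\|\le2\zeta$. Consider the test that selects $T$ when $\hat\Sigma$ is within $\zeta$ of $\Sigma(A')$ for some remaining $A'$. Adding its two error probabilities gives
$$J_f(S,T)\le\nu_S(B)+\tilde O(1/n).$$

By Lemma 2(b), every $A'$ paired in this way with a member of $B$ has weights $\tilde O(\sqrt\zeta)$ on the $l$ edges of $T\setminus S$. These matrices are therefore covered by $\tilde O(\zeta^{-|T|+l/2})$ cubes of side $\zeta$.

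The members of $B$ paired with any one cube have covariances within $\tilde O(\zeta)$ of each other. By Lemma 2(a), applied within $\mathcal A_S$, they form a set of diameter $\tilde O(\zeta)$, and hence of prior probability $\tilde O(\zeta^{|S|})$. It follows that
$$\nu_S(B)=\tilde O(\zeta^{k+l/2})=\tilde O(n^{-3/5})=O(n^{-1/2}).\qquad∎$$
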